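# A Trichotomy Theorem for Learning Quantified Formulas over Arbitrary Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a set of relations on a finite domain, and consider the quantified conjunctions of atoms over $S$, with constants. For finite $S$ the learnability of these formulas obeys a dichotomy in which membership queries never help. We classify all sets $S$, finite or infinite, on all finite domains, with relations given by their tables. There are three cases. The formulas are polynomially learnable from equivalence queries; or they are polynomially learnable once membership queries are added, and not predictable without them; or they are not predictable even with membership queries. The negative statements rest on standard hardness assumptions. The new boundary is described by an explicit system of identities. We also determine the bases that are learnable in quasi-polynomial time.

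**Keywords:** computational learning theory, quantified formulas, membership queries, polymorphisms, trichotomy theorems

## 1. Introduction

A *basis* is a set $S$ of relations on a finite set $A$. The class $\exists\forall$-Formula($S$) consists of the quantified conjunctions of atoms $R(\xi_1,\dots,\xi_r)$, where $R\in S$ and each $\xi_i$ is a variable or a constant. Dalmau (1999) proved a dichotomy for finite boolean bases. If $S$ is bijunctive, affine, weakly monotone or weakly antimonotone, the class is polynomially learnable with equivalence queries. Otherwise it is cryptographically hard to predict, even with membership queries.

Later work removed the restriction to two elements. The positive side was extended by Dalmau & Jeavons (2003), by Bulatov, Chen, & Dalmau (2007), and finally by Idziak et al. (2010) to all bases with an edge polymorphism. Chen & Valeriote (2019), using a theorem of Barto (2018), showed that every other finite basis is hard.

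We remove the other restriction, that $S$ be finite. An infinite basis is not classified by applying the dichotomy to its finite subsets.

*Example 1.* Let $S_\vee$ consist of the clauses $x_1\vee\dots\vee x_r$ for all $r$, and let $S_\to=S_\vee\cup\{x\to y\}$. Every finite subset of either basis is learnable from equivalence queries, but the exponent of the known algorithm grows with the subset. We shall see that $S_\vee$ needs membership queries and is learnable with them, whereas $S_\to$ is hard in spite of them.

Our main result places every basis on every finite domain in one of three cases.

(a) $S$ has an edge polymorphism. Equivalence queries suffice.

(b) $S$ has no edge polymorphism, but has a *gluing system* of polymorphisms (Definition 2). Equivalence and membership queries suffice, and the latter are needed.

(c) $S$ has no gluing system. Prediction is hard even with membership queries.

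Case (a) is the theorem of Idziak et al. (2010). The gluing condition, the algorithm in (b) and the lower bounds for infinite bases are the contribution of this paper. Dalmau (1999) suggested that membership queries matter precisely when the basic relations have unbounded arity. The trichotomy says for which such bases they do.

We also show that congruence modularity, which marks the boundary of polynomial learnability for finite bases, gives quasi-polynomial learnability for arbitrary ones. On the way we obtain a short derivation of Barto's theorem from Barto & Bulín (2017), with an edge polymorphism whose arity is polynomial in the arity of the relations.

## 2. Definitions and notation

### 2.1. Learning models

We use exact learning with equivalence and membership queries (Angluin, 1988), and distribution-free prediction with or without membership queries (Angluin & Kharitonov, 1995). An algorithm receives the number $n$ of variables and a bound $s$ on the size of the target. A predictor also receives an error bound $\epsilon$. "Polynomial" refers to $n$, $s$ and $1/\epsilon$. Equivalence queries are improper: a hypothesis is a circuit. Polynomial exact learnability implies polynomial predictability, with the same access to membership queries.

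The lower bounds use two assumptions.

**(J)** For every $c$ there is a $K$ such that boolean functions of $K$ unknown variables among $n$ cannot be predicted from random examples, with error $1/4$, in time $O(n^c)$.

**(G)** There is a family of generators $\{0,1\}^n\to\{0,1\}^{n^2}$, each output bit depending on $O(1)$ input bits, against which polynomial-size circuits have negligible distinguishing advantage.

Assumption (J) is a weak form of the conjectured hardness of learning juntas (see Mossel, O'Donnell, & Servedio, 2004). Assumption (G) asks for a pseudorandom generator of polynomial stretch in $\mathrm{NC}^0$, as in Jain, Lin, & Sahai (2021). Any stretch $n^{1+\delta}$ gives stretch $n^2$ by composition.

### 2.2. Logical preliminaries

Put $d=|A|$ and $[m]=\{1,\dots,m\}$. Formulas are prenex, and $\exists$-Formula($S$) is the subclass without universal quantifiers. We allow equality atoms. The *size* of a formula is its length plus the length of the tables (lists of tuples) of the relations it uses. For finite $S$ this is the usual size up to an additive constant.

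A *polymorphism* of $S$ is an operation on $A$ that preserves each relation of $S$ when applied coordinatewise. All algebras below are *idempotent*: their operations satisfy $f(x,\dots,x)=x$. Thus singletons and congruence classes are subuniverses, and a product of sets generates the product of the subuniverses that they generate. We write Sg for the generated subuniverse. Let $\mathbf B_S$ be the algebra of idempotent polymorphisms of $S$. We call $S$ *modular* if $\mathbf B_S$ generates a congruence modular variety.

For $\ell\ge2$, an *$\ell$-edge operation* is an $(\ell+1)$-ary operation with
$$e(y,y,x,x,\dots,x)=e(y,x,y,x,\dots,x)=x,$$
and $e(x,\dots,x,y,x,\dots,x)=x$ whenever the single $y$ is in position 4 or later.

*Definition 2.* A *gluing system of order $k\ge 2$* consists of a $k$-ary operation $w$ and $(2k-1)$-ary operations $q_1,\dots,q_k$ such that
$$q_i(x_1,\dots,x_k;\,x_1,\dots,x_{i-1},x_{i+1},\dots,x_k)=w(x_1,\dots,x_k),\tag{1}$$
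$$q_i(y,\dots,y;\,x,\dots,x)=x.\tag{2}$$
Let $\mathcal V_k$ be the variety defined by these identities.

For $k=2$ they are the Hagemann–Mitschke identities for congruence 3-permutability. Define $p_i(x,y,z)=q_i(y,\dots,x,\dots,y;\,z,\dots,z)$, with $x$ in position $i$. Then
$$p_i(x,x,z)=z,\qquad p_i(x,y,y)=w(y,\dots,x,\dots,y).\tag{3}$$

An *instance* has finitely many variables, each with a finite algebra as its domain, all in one signature. Each of its *constraints* is a subuniverse of the product of the domains of some distinct variables.

Let $W\le\prod_y\mathbf A_y$ be subdirect. A coordinate $y$ *determines* $x$ if the value at $x$ is a function of the value at $y$ throughout $W$. Regard the projection $W|\{x,y\}$ as a bipartite graph. Its connected components induce the *link congruence* on $\mathbf A_x$, which is equality exactly when $y$ determines $x$.

A coordinatewise map $g=(g_y)$ is *trivial on* $U$ if $g_y$ is the identity for all $y\in U$. It is a *retraction* if $g\circ g=g$. If the domains have at most $d$ elements, then $g^{d!}$ is always a retraction. In $\mathcal V_k$, a *move* of $W$ is a possibly empty composition of maps $z\mapsto p_i(v,v',z)$ with $v,v'\in W$. Moves act coordinatewise on the whole product and preserve $W$.

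### 2.3. Algebraic preliminaries

For subuniverses $\emptyset\ne C\subsetneq D$ we always write $F=D\setminus C$. The pair $(C,D)$ is *minimal* if $\mathrm{Sg}(c,f)=D$ for all $c\in C$ and $f\in F$. It is a *blocker* if each basic operation has a *dominant* argument: the value lies in $C$ whenever that argument lies in $C$ and the others lie in $D$. Every term operation then has a dominant argument, and every relation $D^m\setminus F^m$ is a subuniverse.

*Observation 3.* A blocker $(C,D)$ contains a minimal blocker $(C\cap D',D')$: take a smallest $D'$ of the form $\mathrm{Sg}(c,f)$. If $(C,D)$ is minimal and a homomorphism is not constant on $D$, then none of its fibres meets both $C$ and $F$, since fibres are subuniverses. The image is therefore a minimal pair, and it is a blocker if $(C,D)$ is.

A subuniverse $G\subseteq D$ *absorbs* $D$ by an operation $h$ if $h(G,\dots,G,D,G,\dots,G)\subseteq G$ for every position of $D$. We use the following known results.

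**(F1)** (Geiger, 1968.) A nonempty relation is definable in $\exists$-Formula($S$) if and only if it is a subuniverse of a power of $\mathbf B_S$. Universal quantification also preserves subuniverses, by idempotence.

**(F2)** (Berman et al., 2010.) An algebra has an $\ell$-edge term if and only if, in the $\ell$th power of the free algebra on $x,y$ of its variety, $(x,\dots,x)$ is generated by the other tuples of $\{x,y\}^\ell$.

**(F3)** (Marković, Maróti, & McKenzie, 2012.) A finite idempotent algebra has an edge term if and only if it has no blocker.

**(F4)** (Gumm, 1983; Freese & McKenzie, 1987.) A variety is congruence modular if and only if it has the *shifting property*: for congruences with $\alpha\wedge\beta\le\gamma$, if $(a,b),(a',b')\in\beta$, $(a,a'),(b,b')\in\alpha$ and $(b,b')\in\gamma$, then $(a,a')\in\gamma$. Modularity is witnessed by finitely many ternary idempotent terms. In a modular variety the commutator of two congruences lies below their meet and is preserved by surjective homomorphisms. There is also a term $m$ with $m(x,x,y)=y$ that satisfies $m(x,y,y)=x$ in every abelian member.

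**(F5)** (Barto & Bulín, 2017, with Theorem 2.2 of Kazda et al., 2018.) Consider a finite structure on $\Omega$ with finitely many relations of arity at most $r$, where $r\ge2$, including the singletons and a nonempty set $G$. Suppose it has polymorphisms $J_1,\dots,J_{2t+1}$ with $J_j(G,\Omega,G)\subseteq G$ and
$$\begin{gathered}J_1(x,x,z)=x,\qquad J_{2t+1}(x,z,z)=z,\\ J_{2j-1}(x,z,z)=J_{2j}(x,z,z),\qquad J_{2j}(x,x,z)=J_{2j+1}(x,x,z).\end{gathered}\tag{4}$$
Then $G$ absorbs $\Omega$ by a polymorphism of arity at most $(2r)^{3^{|\Omega|}}$.

**(F6)** (Barto, Kozik, & Willard, 2012.) Let $\mathbf B$ be finite and $P\le P^+\le\mathbf B^t$. If $P$ is subdirect, $P$ absorbs $P^+$, and $P^+$ contains all constant tuples, then $P$ contains a constant tuple.

**(F7)** (Maróti & McKenzie, 2008; Bulatov, 2017; Zhuk, 2018.) A finite algebra in a modular variety has a *weak near-unanimity* term, that is, an idempotent term of arity at least 2 whose value at $(y,\dots,x,\dots,y)$ does not depend on the position of $x$. For a fixed such algebra, instances with constraints given by tables can be solved in polynomial time.

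## 3. The trichotomy theorem

**Theorem 4 (Trichotomy Theorem for Learnability).** *Let $S$ be any set of relations on a finite domain.*

(a) *If $S$ has an edge polymorphism, then $\exists\forall$-Formula($S$) is polynomially learnable with equivalence queries.*

(b) *If $S$ has a gluing system of polymorphisms but no edge polymorphism, then $\exists\forall$-Formula($S$) is polynomially learnable with equivalence and membership queries. Under* (J), *$\exists$-Formula($S$) is not polynomially predictable without membership queries.*

(c) *If $S$ has no gluing system of polymorphisms, then it has no edge polymorphism. Under* (G), *$\exists$-Formula($S$) is not polynomially predictable with membership queries.*

On two elements the cases can be listed. We use the terminology of Dalmau (1999); in particular, the *degree* of a relation is the least width of a CNF for it.

**Corollary 5.** *A boolean basis is in case* (a) *if and only if it is bijunctive, affine, or weakly monotone or weakly antimonotone of bounded degree. It is in case* (b) *if and only if it has unbounded degree and is preserved by $x\vee(y\wedge\bar z)$ or by the dual operation.*

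**Proof:** The bases listed for (a) are those preserved by $x\oplus y\oplus z$ or by a near-unanimity operation, and both yield edge operations. By Post (1941), the idempotent polymorphisms of any other basis form, up to duality, either the clone generated by $x\vee(y\wedge\bar z)$ or a subclone of the one generated by $x\vee(y\wedge z)$. These clones have the blocker $(\{1\},\{0,1\})$.

The first clone has the gluing system $w=x_1\vee x_2$, $q_1=z\vee(x_1\wedge\bar x_2)$, $q_2=z\vee(x_2\wedge\bar x_1)$. Each larger clone contains a near-unanimity operation, which for a basis preserved by the first clone is equivalent to bounded degree.

The other clones are monotone. A gluing system in one of them would satisfy $w(u)=q_i(u;0,\dots,0)\le q_i(1,\dots,1;0,\dots,0)=0$ for the $i$th unit vector $u$. Then $w$ would have no dominant argument. □

**Theorem 6.** *If $S$ is modular, then $\exists\forall$-Formula($S$) is learnable with equivalence queries in time $(dn)^{(\log s)^{O(1)}}$. Otherwise, predicting propositional formulas with membership queries reduces to predicting $\exists$-Formula($S$) with membership queries.*

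The second half is the theorem of Chen & Valeriote (2019), applied to a finite subset of $S$ with the same ternary polymorphisms. So for non-modular bases the earlier hardness results remain available under their own assumptions. Assumptions (J) and (G) are needed only for bases all of whose finite subsets are learnable.

The proof of Theorem 4 runs as follows.

(i) Gluing identities force any large disjunction expressed by a formula to come from a bounded number of its atoms (Sections 3.1.1 and 3.1.2).

(ii) Hence every negative example has a witness in a family of polynomially many small sets of coordinates (Section 3.1.3).

(iii) Membership queries simplify a negative example until the algorithm for edge operations applies, and the family bounds the number of rounds (Section 3.2).

(iv) Without gluing identities, formulas can express disjunctions of long conjunctions, and these can evaluate a pseudorandom function (Section 3.3).

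### 3.1. Results in logic

#### 3.1.1. Chipped cubes and absorption

A *chipped cube* is a relation $\prod D_i\setminus\prod F_i$ in which every $(C_i,D_i)$ is a minimal pair. The next lemma is essentially due to Marković et al. (2012); see also Kazda & Zhuk (2021).

**Lemma 7.** *Let a subuniverse $E$ of a finite product contain $\prod\{a_i,b_i\}\setminus\{a\}$ but not $a$, where $a_i\ne b_i$ for all $i$. Then $E\cap\prod D_i$ is a chipped cube for some subuniverses $D_i\subseteq\mathrm{Sg}(a_i,b_i)$.*

**Proof:** Within the given subuniverses choose $a,b$ with the stated property so that $\sum|D_i|$ is least, where $D_i=\mathrm{Sg}(a_i,b_i)$. Let $C_i$ be the set of $c\in D_i$ such that $E$ contains every tuple of $\prod D_j$ with $i$th entry $c$. It is a subuniverse containing $b_i$ and not $a_i$.

Each $f\in F_i$ is the $i$th entry of a tuple $a'\in\prod D_j\setminus E$. This tuple and any $b'\in\prod C_j$ again have the stated property, so $(C_i,D_i)$ is minimal. If $E$ contained some $z\in\prod F_i$, it would contain $\prod\{z_i,b_i\}$, which generates $a$. □

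**Lemma 8.** *Consider an instance over a modular variety whose solutions project onto a chipped cube on $x_0,\dots,x_m$, where $x_i$ has domain $D_i$. Choose $a_i\in F_i$. There are congruence classes $G_i$ of $\mathbf D_i$ with $a_i\in G_i\subseteq F_i$, and idempotent operations $h_y$ of one arity on the domains, such that $h=(h_y)$ preserves the constraints and $G_i$ absorbs $D_i$ by $h_{x_i}$ for all $i\ge1$.*

*Suppose moreover that the constraints have arity at most $r\ge2$, that all $(C_i,D_i,a_i)$ coincide, that all other variables share one domain algebra, and that all domains have at most $d$ elements. Then $h$ can be taken of arity at most $(2r)^{3^{d^3+2d}}$.*

**Proof:** Choose $b_i\in C_i$ and a maximal congruence $\theta_i$ of $\mathbf D_i$. Put $G_i=a_i/\theta_i$, which lies in $F_i$ by Observation 3.

For $i\ge1$ the simple algebra $\mathbf D_i/\theta_i$ is not abelian. Otherwise, take three solutions in which $(x_0,x_i)$ is $(b_0,a_i)$, $(b_0,b_i)$, $(a_0,b_i)$ and every other $x_j$ is $a_j$. The ternary term of (F4) would map them to a solution in $\prod F_j$.

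Take the free algebra on $x,y,z,u,v$. For $i\ge1$ and $e\in D_i$, let $\eta_{i,e}$ be the kernel of its map onto $\mathbf D_i/\theta_i$ given by
$$(x,y,z,u,v)\mapsto(a_i,e,a_i,a_i,b_i).$$
If two congruences $\beta,\gamma$ are not below $\eta=\eta_{i,e}$, their images are total. So their commutator is not below $\eta$, and neither is their meet. Hence $\eta\vee(\beta\wedge\gamma)=(\eta\vee\beta)\wedge(\eta\vee\gamma)$ for all $\beta,\gamma$. In a modular lattice, three elements satisfying one distributive equation generate a distributive sublattice. Therefore
$$\eta\wedge(\beta\vee\gamma)=(\eta\wedge\beta)\vee(\eta\wedge\gamma).$$
By iteration this also holds when $\eta$ is the meet of all the $\eta_{i,e}$.

Let $\beta$ and $\gamma$ be generated by $(x,y)$ and $(y,z)$. The pair $(x,z)$ belongs to the left side. A chain witnessing that it belongs to the right side gives terms $J_j(x,y,z,u,v)$ that satisfy (4) for all values of $u,v$, and
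$$J_j(G_i,D_i,G_i,a_i,b_i)\subseteq G_i\qquad(i\ge1).$$

The extra coordinate $x_0$ now supplies the parameters. Choose solutions $\sigma,\tau$ with values $(b_0,a_1,\dots,a_m)$ and $(b_0,b_1,\dots,b_m)$. On the domain of each variable $y$ use the operations $J_j(\cdot,\cdot,\cdot,\sigma_y,\tau_y)$. Together they preserve every constraint.

Let $\Omega$ be the disjoint union of copies of the domains, one for each variable. On triples not contained in one copy, let each $J_j(x,y,z)$ be $z$ if $y=z$, and $x$ otherwise. Then (4) holds on $\Omega$. Let $G$ consist of $G_i$ in the copy for $x_i$, $i\ge 1$, and of all the other copies. Apply (F5) to the structure whose relations are the constraints, the copies, the singletons and $G$. This gives $h$.

In the special case, choose all $b_i$ equal and all $\theta_i$ equal. Then $x_1,\dots,x_m$ can share a copy, and so can any variables other than $x_0,\dots,x_m$ that have equal $(\sigma_y,\tau_y)$. Thus $|\Omega|\le d^3+2d$. □

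The next two results are used only for Theorem 6.

**Corollary 9.** *A modular basis with arities at most $r\ge2$ has an $\ell$-edge polymorphism with $\ell\le r^{c}$, where $c$ depends only on $d$.*

**Proof:** Suppose there is no $\ell$-edge polymorphism. By (F2) and Lemma 7 there is an invariant chipped cube of arity $\ell$ over the free algebra on two generators, which is a subalgebra of a power of $\mathbf B_S$. Project each $D_i$ onto a coordinate on which it is not constant. By Observation 3 we obtain a chipped cube over $\mathbf B_S$.

Some $m+1\ge\ell/3^d$ of its coordinates have the same pair $(C,D)$. Fixing each of the others in its set $F_i$ shows that $D^{m+1}\setminus F^{m+1}$ is invariant. By (F1) it is defined by an instance as in the special case of Lemma 8.

Let $\kappa$ be the arity of $h$. If $m\ge\kappa$, apply $h$ to $\kappa$ solutions, the $i$th having $b_i$ at $x_i$ and $a_j$ at every other $x_j$. The result lies in $F^{m+1}$, which is impossible. So $\ell\le3^d\kappa$. □

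**Lemma 10.** *For a fixed finite algebra with a weak near-unanimity term, every nonempty subuniverse $R$ of a power is the conjunction of its projections onto $O(1+\log|R|)$ coordinates.*

**Proof:** Let $v$ be the term and $t$ its arity. Given $a\notin R$, project onto a minimal set of coordinates on which $a$ is still missing. For each remaining coordinate $i$ there is $u^i\in R$ differing from $a$ only at $i$. Put $\beta_i(z)=v(z,a_i,\dots,a_i)$.

For a set $P$ of $t^j$ coordinates, apply the complete tree of $v$'s of depth $j$ to the tuples $u^i$, $i\in P$. The result equals $a$ outside $P$, and its value at $i\in P$ is $\beta_i^j(u^i_i)$. Hence fewer than $t^d$ coordinates have $\beta_i^d(u^i_i)=a_i$. At each of the other $m$ coordinates, no power of $\beta_i$ sends $u_i^i$ to $a_i$. If $m\ge2$, choose $j$ with $m/(2t)<t^j\le m/2$. We obtain $\binom m{t^j}\ge2^{m/(2t)}$ different tuples of $R$. □

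#### 3.1.2. Consequences of the gluing identities

**Lemma 11.** *The variety $\mathcal V_k$ is congruence modular.*

**Proof:** Take elements and congruences as in the shifting property. Let $\mathbf a^j$ be the $k$-tuple consisting of $j$ entries $a'$ followed by entries $a$, and define $\mathbf b^j$ likewise. For $j\in\{i-1,i\}$, let $m_{i,j}$ be $q_i$ applied to $\mathbf b^j$ and to $\mathbf a^j$ without its $i$th entry.

By (2), each $m_{i,j}$ is $\alpha$-related to $a$. By (1), it is $\beta$-related to $w(\mathbf a^j)$. Hence $(m_{j,j},m_{j+1,j})\in\alpha\wedge\beta\le\gamma$. Also $(m_{i,i-1},m_{i,i})\in\gamma$, since their arguments differ only by one replacement of $b$ by $b'$. This chain joins $m_{1,0}=a$ to $m_{k,k}=a'$. □

**Lemma 12.** *Let $W\le\prod\mathbf A_y$ be subdirect, with factors in $\mathcal V_k$ of size at most $d$. Let $(C,D)$ be a minimal blocker of $\mathbf A_x$. Let $U$ be a set of coordinates $y$ for which $D$ lies in one component of $W|\{x,y\}$, and let $f\in F$.*

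(i) *Some move is a retraction, is trivial on $U$, maps $D$ into $D$, and maps $f$ into $C$. It can be computed in polynomial time from any subset of $W$ with the same binary projections as $W$.*

(ii) *For every $e\in D$, some unary polynomial of $W$ is trivial on $U$, maps $D$ into $D$, and maps $f$ to $e$.*

**Proof:** Let argument $i$ be dominant for $w$, put $p=p_i$, and fix $c\in C$. By (3), $p(c,f,f)\in C$. The dominant argument of $p$ is the third, since $p(c,c,f)=f$.

Call $(v_x,v'_x)$ a *$U$-fork* if $v,v'\in W$ agree on $U$. The $U$-forks form a reflexive symmetric subuniverse of $\mathbf A_x^2$. If it contains one pair $(c',f')\in C\times F$, then by minimality it contains successively $D\times\{f'\}$, $C\times D$ and $D^2$. We show that $(c,f)$ is a $U$-fork.

*One coordinate.* Let $U=\{y\}$. Starting from $C_0=C$, $F_0=F$, $D_0=D$, let $C_j,F_j,D_j$ be the successive neighbourhoods in $W|\{x,y\}$. By induction $w(D_j,\dots,C_j,\dots,D_j)\subseteq C_j$, with $C_j$ in position $i$. As $D$ is connected, there is a least $j\ge1$ with an element $t\in C_j\cap F_j$.

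Suppose $j\ge2$. There are edges $(c',t),(f',t),(f',f'')$ with $c'\in C_{j-1}$, $f'\in F_{j-1}$ and $f''\in F_{j-2}$. Applying $p$ gives the edge $(w(f',\dots,c',\dots,f'),f'')$. Its first entry lies in $C_{j-1}\cap F_{j-1}$, a contradiction. So $j=1$, which gives a fork in $C\times F$.

*Unions.* Suppose $v,v'$ witness that $(c,f)$ is a $U_1$-fork. The retraction $g_1=p(v,v',\cdot)^{d!}$ is trivial on $U_1$. Define $g_2$ from $U_2$ in the same way. At $x$ these maps coincide, and they send $f$ to an element $b\in C$ that they fix. Take $z\in W$ with $z_x=f$ and put
$$u=p\big(g_1z,\,z,\,p(g_2z,z,z)\big),\qquad u'=p\big(g_1g_2z,\,g_2z,\,p(g_2g_1z,g_1z,z)\big).$$
On $U_1$ both equal $p(g_2z,z,z)$, and on $U_2$ both equal $p(g_1z,z,z)$. Moreover $u_x=p(b,f,p(b,f,f))\in C$ and $u'_x=f$. Choose a binary term $t$ with $t(u_x,f)=c$. Then $t(u,u')$ and $u'$ witness that $(c,f)$ is a $(U_1\cup U_2)$-fork.

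Starting from the empty set and adding one coordinate at a time, we compute witnesses $v,v'$ for $U$. The move $p(v,v',\cdot)^{d!}$ proves (i).

The polynomials that are trivial on $U$ and map $D$ into $D$ are closed under the basic operations, applied pointwise. Their values at $f$ therefore form a subuniverse. It contains $f$ and meets $C$, so it is $D$. This proves (ii). □

The next lemma is where the full identities are used. Its first step, unfolding an instance into a forest, follows a method of Zhuk (2014), Kozik (2016) and Barto (2018).

**Lemma 13.** *Consider an instance over $\mathcal V_k$ whose solutions project onto a chipped cube on $x_0,\dots,x_m$, where $m\ge2$ and $x_i$ has domain $D_i$. For $i\ge1$ let $Z_i\ni x_i$ be a set of variables, each of which determines $x_i$ on the solutions. Suppose that for all $f\in F_i$ and $e\in D_i$, some coordinatewise map preserves the solutions, is trivial outside $Z_i$, and sends $f$ to $e$ at $x_i$. Then there are at most $k-1$ constraints such that every $Z_i$ contains a variable of one of them.*

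**Proof:** Take $a_i$, $G_i$ and $h$ from Lemma 8. Fix $x_0=a_0$, and replace every domain and constraint by the projection of the remaining solutions. Call the result $\Psi$. No $x_j$ with $j\ne i$ determines $x_i$, so none lies in $Z_i$. Thus the given maps preserve the domains and constraints of $\Psi$, and so does $h$.

A *cover* is an instance whose variables are labelled by variables of $\Psi$, and whose domains and constraints are copies of those of $\Psi$ in accordance with the labels. Every solution of $\Psi$ lifts to every cover. A solution of a cover is *good* if all variables labelled $x_i$ take values in $G_i$, for all $i\ge1$. The cover $\Psi$ has no good solution.

*Step 1: some cover whose incidence graph is a forest has no good solution.* Suppose otherwise. Order the labels. Say that a cover has *rank $j$* if its incidence graph becomes a forest when the variables with the first $j$ labels are deleted. We show by induction that covers of every rank have good solutions, which is a contradiction.

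Assume this for rank $j$, and let $y$ be the next label. In a cover of rank $j$, a variable labelled $y$ takes a nonempty set of values in good solutions. Joining two covers at such variables preserves the rank and intersects these sets. So there is a least such set $B$. It is closed under $h_y$.

Given a cover of rank $j+1$, replace the occurrences of variables labelled $y$ in constraints by distinct new variables $z_1,\dots,z_t$. Attach to each of them a copy of a cover defining $B$. The result has rank $j$.

Let $P$ be the projection of its good solutions onto $z_1,\dots,z_t$. By the choice of $B$, the relation $P$ is subdirect in $B^t$. Let $P^+$ be the projection of all its solutions, intersected with $B^t$. Lifting solutions of $\Psi$ shows that $P^+$ contains all constant tuples over $B$. Also, $P$ absorbs $P^+$ by $h_y$. By (F6), $P$ contains a constant tuple, and this gives a good solution of the given cover.

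*Step 2: gluing.* In a forest from Step 1, call a variable labelled $x_i$, $i\ge1$, *satisfied* when its value lies in $G_i$. Choose a minimal set $L$ of such variables that no solution satisfies simultaneously. For each $i\ge1$, the set $L$ contains a variable $l_i$ labelled $x_i$, because $\Psi$ has a solution with $x_j=a_j$ for all $j\ne i$. Let $\sigma^i$ be a solution satisfying $L\setminus\{l_i\}$.

Let $U_i$ be the set of variables reachable from $l_i$ along paths whose variables all have labels in $Z_i$. Let $T_i$ be the subtree consisting of $U_i$ and all constraints incident with $U_i$.

Each variable of $U_i$ determines a value for $x_i$. Every tuple of a constraint extends to a solution of $\Psi$, so in any solution of the cover these values agree throughout $U_i$. By the minimality of $L$, it follows that $L\cap U_i=\{l_i\}$.

Suppose that $k$ of the subtrees, say $T_1,\dots,T_k$, are pairwise disjoint. For $i,j\le k$, choose a solution $\tau^{ij}$ that equals $\sigma^j$ on variables with labels outside $Z_i$ and has $\tau^{ij}(l_i)=\sigma^i(l_i)$. For $j=i$ take $\sigma^i$. For $j\neq i$ apply one of the given maps to $\sigma^j$, which is possible since $\sigma^j(l_i)\in F_i$. Define
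$$\sigma=\begin{cases}q_i\big(\tau^{i1},\dots,\tau^{ik};\,(\sigma^j)_{j\ne i}\big)&\text{on }U_i,\ i\le k,\\ w(\sigma^1,\dots,\sigma^k)&\text{elsewhere.}\end{cases}$$

Consider a constraint in $T_i$. Any of its variables outside $U_i$ has a label outside $Z_i$ and belongs to no $U_j$ with $j\le k$. At such a variable the two expressions agree, by (1). So the first expression describes $\sigma$ on the whole constraint. On constraints outside $T_1,\dots,T_k$ the second expression does. Hence $\sigma$ is a solution.

For $i\le k$, identity (2), read modulo the congruence of which $G_i$ is a class, gives $\sigma(l_i)\in G_i$. The other members of $L$ are satisfied by all of $\sigma^1,\dots,\sigma^k$, and hence by $\sigma$. This contradicts the choice of $L$.

For subtrees of a forest, the largest number of pairwise disjoint members equals the least number of vertices meeting them all. So at most $k-1$ vertices meet every $T_i$. A vertex that is a variable can be replaced by a constraint incident with it; one exists because, by minimality, no $l_i$ is isolated. □

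#### 3.1.3. Main result in logic

Let $R\le\prod_{x\in X}\mathbf A_x$ be nonempty and subdirect, with factors in $\mathcal V_k$ of size at most $d$. If $x$ determines $x'$, we call $x'$ a *quotient* of $x$; the induced map $\mathbf A_x\to\mathbf A_{x'}$ is a homomorphism. We call $R$ *saturated* if no two distinct coordinates determine each other and every congruence of every $\mathbf A_x$ is the kernel of such a map. A tuple is *coherent* if all its binary projections belong to those of $R$. Moves preserve coherence.

Let $\rho$ be a move that is a retraction. We equip $\rho A_x$ with the operations $\rho\circ w$ and $\rho\circ q_i$. They satisfy (1) and (2), so these *retract algebras* belong to $\mathcal V_k$. The relation $\rho R$ is subdirect in their product, and the quotient maps are homomorphisms between them. Two elements of $\rho A_x$ that are connected in a binary projection of $R$ are also connected in that of $\rho R$: apply $\rho$ to a path.

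Implicit constants in the next theorem depend only on $k$ and $d$.

**Theorem 14.** *Let a saturated $R$ be defined by a quantified conjunction of constraints of total size $N$, whose domains are in $\mathcal V_k$ and have at most $d$ elements. There is a family $\mathcal F$ of $N^{O(1)}$ subsets of $X$, each of size $O(\log N)$, with the following property.*

*Let $\rho$ be a move that is a retraction, and let $a\notin R$ be coherent and fixed by $\rho$. Then there is $\Lambda\in\mathcal F$ such that $g(a)\notin R$ for every move $g$ that is the identity on $\rho A_\lambda$ for all $\lambda\in\Lambda$.*

**Proof:** *Step 1: plays and the family $\mathcal F$.* Expand the formula into an instance $\Psi$ by taking one copy of its constraints for each assignment to the universal variables. In each copy the universal variables have the corresponding singleton domains. The free variables are shared by all copies. An existential variable is shared by the copies that agree on the universal variables preceding it. The solutions of $\Psi$ project onto $R$.

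The restriction of a solution to one copy is a *play*. An assignment is a play exactly when it satisfies every formula obtained by deleting an initial segment of the quantifier prefix. So the set $W$ of plays is a subuniverse. Every tuple of $R$ occurs in $W$ with every assignment to the universal variables. Replace all domains and constraints by the projections of $W$; this does not change the solutions.

For a constraint $K$ of the formula and $u,u'\in K$, consider the coordinates in $X$ that are determined in $W$ by a variable of $K$ and receive different values from $u$ and $u'$. Let $\Lambda(K,u,u')$ consist of those among them that have no proper quotient among them.

Let $\mathcal F$ consist of all unions of at most $k-1$ sets $\Lambda(K,u,u')$, each of size at most $\log_2|K|$, with at most $2k^2+k$ further coordinates. It satisfies the size bounds.

*Step 2: a minimal violation.* From now on we use the retract algebras. Choose a minimal set $X'\subseteq X$, closed under quotients, such that $a|X'\notin\rho R|X'$. Let $\Lambda$ consist of the members of $X'$ that are not proper quotients of other members, and put $E=\rho R|\Lambda$. By coherence $a|\Lambda\notin E$. Thus $\Lambda$ has the required property, provided that it belongs to $\mathcal F$.

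For $\lambda\in\Lambda$ there is $u^\lambda\in\rho R$ that agrees with $a$ on $X'\setminus\{\lambda\}$. Put $\Delta_\lambda=\mathrm{Sg}(a_\lambda,u^\lambda_\lambda)$. By saturation, every congruence of $\mathbf A_\lambda$ other than equality has $\Delta_\lambda$ within one class.

If some singleton $\{\lambda\}$ has the required property, we are done. So assume that for each $\lambda\in\Lambda$ some move $g$ is the identity on $\rho A_\lambda$ and has $g(a)\in R$. We shall prove that $\Lambda\in\mathcal F$.

The tuples $\rho g(a)$ and $\rho g(u^\lambda)$ agree on $\Lambda\setminus\{\lambda\}$, say with common restriction $t$. Hence $\{t\}\times\Delta_\lambda\subseteq E$. Call a replacement of $e$ by $e'$ at $\lambda$ *safe* if it never takes a tuple out of $E$. Let $e,b\in\Delta_\lambda$, and let $z\in E$ have $z_\lambda=e$. Applying $p_i$ to $(t,b)$, $(t,e)$ and $z$ shows that
$$\text{replacing } e \text{ by } w(e,\dots,b,\dots,e) \text{ at }\lambda\text{ is safe, for every position of } b.\tag{5}$$

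*Step 3: a chipped cube.* Consider the tuples $z\in\prod\Delta_\lambda\setminus E$ that, for each $\lambda$, can be moved into $E$ by one replacement within $\Delta_\lambda$. The tuple $a|\Lambda$ is one of them. Call $\lambda$ *safe for $z$* if such a replacement can be chosen safe. Choose $z$ with as many safe coordinates as possible.

Suppose that $k$ coordinates are not safe for $z$. Apply $w$ to the $k$ corresponding tuples of $E$. By (5), the result is obtained from $z$ by $k$ safe replacements, one at each of these coordinates. Perform them one at a time, and stop just before entering $E$. The tuple reached can still be moved into $E$ at every coordinate, since the replacements were safe. It keeps the safe coordinates of $z$ and has one more, a contradiction.

Fix the at most $k-1$ unsafe coordinates at their values in $z$. Any nonempty set of the chosen safe replacements at the other coordinates moves $z$ into $E$. So Lemma 7 gives a chipped cube on those coordinates, with $D_\lambda\subseteq\Delta_\lambda$.

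A basic operation of arity $j$ lacks a dominant argument at fewer than $j$ coordinates of this cube. Otherwise, use the $i$th such coordinate to refute dominance of argument $i$, and give all other coordinates constant values in their sets $F_\lambda$. This yields $j$ tuples of the cube whose image lies outside it.

So at most $(k+1)(2k-2)$ of the pairs are not blockers. Fix those coordinates in their sets $F_\lambda$ as well. If at most two coordinates remain, then $|\Lambda|\le2k^2+k$ and we are done. Otherwise call them $x_0,\dots,x_m$.

*Step 4: locating the cube in the formula.* Extend all the parameters of $\rho$ to plays with one common assignment to the universal variables, and take the $d!$th power of the resulting move of $W$. This extends $\rho$ to a retraction that is trivial on the universal variables, by (3). Apply it to the domains and constraints of $\Psi$. Then restrict each $x_i$ to $D_i$, and the rest of $\Lambda$ to the values fixed above. The solutions of this instance project onto the chipped cube.

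For $i\ge1$ let $Z_i$ consist of all copies of the variables that determine $x_i$ in $W$. For any other variable $y$, the link congruence on $\mathbf A_{x_i}$ is not equality. So $D_i$ is connected in $W|\{x_i,y\}$, and hence in $\rho W|\{x_i,y\}$. These other variables include the universal ones and all of $\Lambda\setminus\{x_i\}$. Therefore the polynomials that Lemma 12(ii) gives for $\rho W$, applied to all copies, preserve the solutions of our instance.

Lemma 13 now yields at most $k-1$ constraints of the formula such that each of $x_1,\dots,x_m$ is determined in $W$ by a variable of one of them. For such a constraint $K$, let $\Lambda_K$ be the set of these $x_i$ that its variables determine. When $x_0\in C_0$, all combinations of values from the sets $D_i$ occur. So $|\Lambda_K|\le\log_2|K|$.

Take $\omega\in\rho W$ with $x_0\in C_0$ and $x_i\in F_i$ for $i\ge1$. For each $x_i\in\Lambda_K$ in turn, apply a move from Lemma 12(i) that changes $x_i$ and is trivial on all variables not determining $x_i$. The resulting play $\omega'$ differs from $\omega$ at every member of $\Lambda_K$, and only at variables that determine some member of $\Lambda_K$. No member of $\Lambda_K$ determines another. Hence $\Lambda_K=\Lambda(K,\omega|K,\omega'|K)$, and so $\Lambda\in\mathcal F$. □

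### 3.2. Bases with a gluing system are polynomially exactly learnable

We first recall the algorithm for edge operations (Berman et al., 2010; Idziak et al., 2010), with a proof that makes the dependence on $\ell$ explicit.

**Lemma 15.** *Consider a product of $n$ algebras of size at most $d$ with a given $\ell$-edge operation $e$. There is a procedure that receives tuples and maintains a hypothesis contained in the subuniverse they generate. If each tuple received lies outside the current hypothesis, at most $(dn)^{O(\ell)}$ tuples are received. Evaluating or updating the hypothesis takes time $(dn)^{O(\ell)}$.*

**Proof:** The procedure has a slot for each assignment to at most $\ell-1$ coordinates, to hold a tuple extending it. It also has a slot for each $(m,a,b)$, to hold two tuples that agree before coordinate $m$ and have values $a,b$ there. It accepts $z$ if the following construction meets no empty slot.

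We construct tuples agreeing with $z$ on $[m]$, for $m=1,\dots,n$. For $m=1$ use a slot. For larger $m$, let $u$ be the previous tuple, and read $v,v'$ from slot $(m,z_m,u_m)$.

Consider the sets $I\subseteq[m-1]$ that consist of an initial segment and at most $\ell-2$ other elements. In order of size, we construct $u^I$ agreeing with $z$ on $I\cup\{m\}$. If $|I|\le\ell-2$, use a slot. Otherwise let $u^1,\dots,u^{\ell-1}$ be the tuples for the sets obtained by deleting one of the last $\ell-1$ elements of $I$, and put
$$u^I=e\big(e(v,v',u^1,\dots,u^1),\ e(u^1,u,u^1,u^2,\dots,u^{\ell-1}),\ u^1,\dots,u^{\ell-1}\big).$$
The first argument equals $u^1$ before $m$. The second equals $z$ on $I$. At $m$ both equal $e(z_m,u_m,z_m,\dots,z_m)$. The edge identities show that $u^I$ is as required. Finally take $I=[m-1]$.

A successful construction generates $z$ from stored tuples. If a rejected $z$ is received, then $z$ or the pair $z,u$ fills the empty slot that was met. □

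By (F1), this proves Theorem 4(a).

**Proof of Theorem 6:** Only the first half remains. Let $\mathbf A$ have as its operations finitely many polymorphisms witnessing modularity. By (F7) and Lemma 10, every relation used in the target is a conjunction of subuniverses of $\mathbf A^r$, for some $r=O(\log s)$. By Corollary 9, the subuniverses of $\mathbf A^r$ have a common $\ell$-edge polymorphism with $\ell\le r^c$.

To find one, form an instance whose variables are the entries of its table. Impose the edge identities by singleton constraints. For any $\ell+1$ tuples in $A^r$, require their image to lie in the subuniverse they generate. This instance has size $d^{O(r\ell)}$, and (F7) solves it. Now apply Lemma 15. □

The main algorithm simplifies negative counterexamples with membership queries, as in Angluin's (1988) algorithm for monotone formulas. Retractions take the place of bit flips.

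**Theorem 16.** *If $S$ has a gluing system of polymorphisms, then $\exists\forall$-Formula($S$) is polynomially learnable with equivalence and membership queries.*

**Proof:** Regard $A$ as an algebra in $\mathcal V_k$. First query the empty hypothesis, to obtain a positive example.

*Phases.* Keep a set $P$ of positive examples. By applying the basic operations, enlarge it until its binary projections are subuniverses. Only tuples that enlarge a projection need be added. Let $B$ be the set of tuples whose binary projections all lie in those of $P$. Every hypothesis will be contained in $B$. A positive counterexample outside $B$ is added to $P$ and starts a new phase. There are at most $d^2n^2$ phases.

Within a phase, let $R$ be the intersection of the target with $B$. It has the same binary projections as $P$. Restrict the domains to the unary projections. Add a coordinate for every quotient algebra of every domain, and keep one coordinate from each class of coordinates that determine each other. This is computable from $P$. It makes $R$ saturated and identifies $B$ with the coherent tuples. The relation $R$ has a definition of size $N=(s+n)^{O(1)}$, and a membership query decides whether a coherent tuple lies in $R$.

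*Fibres without blockers.* For a move $\rho$ that is a retraction, let $Y(\rho)$ be the set of coordinates $\mu$ with the following property: $\rho A_\mu$ has a minimal blocker $(C,D)$ such that every congruence of $\mathbf A_\mu$ other than equality has $D$ within one class.

For an assignment $\eta$ to $Y(\rho)$, let $A_x^\eta$ be the set of elements of $\rho A_x$ that agree with $\eta$ on all quotients of $x$ in $Y(\rho)$. It is a subuniverse of the retract algebra, and it has no blocker. Indeed, suppose it had a minimal blocker $(C,D)$. Take a congruence of $\mathbf A_x$ maximal among those that do not have $D$ within one class. By Observation 3, the corresponding quotient belongs to $Y(\rho)$. But it is not constant on $A^\eta_x$, a contradiction.

Up to isomorphism, $\mathcal V_k$ has finitely many algebras with at most $d$ elements and no blocker. By Observation 3 their product has no blocker. By (F3), one fixed edge term therefore works in all the algebras $A_x^\eta$.

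*Simplifying a negative example.* For $\mu\in Y(\rho)$, apply Lemma 12(i) to $\rho R$, using $\rho P$, and compose with $\rho$. This computes a move $g_\mu=g_\mu\rho$ that is a retraction with a strictly smaller image than $\rho$. It is the identity on $\rho A_\lambda$ unless $\mu$ is a quotient of $\lambda$.

Given a coherent $a\notin R$, start with $\rho$ the identity. As long as membership queries find $\mu\in Y(\rho)$ with $g_\mu(a)\notin R$, replace $\rho$ by $g_\mu$. Moves are stored as tables of their coordinate maps, and there are at most $d|X|$ replacements.

At the end, $\rho(a)\notin R$ and $g_\mu(\rho(a))\in R$ for all $\mu\in Y(\rho)$. Let $\Lambda\in\mathcal F$ be given by Theorem 14 for $\rho$ and $\rho(a)$; it is used only in the analysis. Then
$$\text{every member of }Y(\rho)\text{ is a quotient of a member of }\Lambda.\tag{6}$$
In particular $|Y(\rho)|=O(\log N)$, so there are polynomially many assignments $\eta$.

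*The hypothesis.* Keep a list $\rho_1,\rho_2,\dots$, empty at the start of the phase. For each $\rho_j$ and each assignment $\eta$ to $Y(\rho_j)$, run a copy of Lemma 15 on $\prod_xA_x^\eta$. Accept a coherent $z$ if, for every $j$, the tuple $\rho_j(z)$ is accepted by the copy for $\rho_j$ and $\rho_j(z)|Y(\rho_j)$.

For a coherent positive counterexample $z$, give $\rho_j(z)$ to a copy that rejected it. The copies thus receive only members of $R$, and so accept only members of $R$. Each copy receives polynomially many tuples.

For the $t$th negative counterexample $a_t$, simplify it and append the resulting $\rho_t$. Since $a_t$ was accepted,
$$\rho_t(a_t)\notin R,\qquad\rho_j(a_t)\in R\quad(j<t).\tag{7}$$

*The length of the list.* Let $\Lambda_t$ be the set associated with round $t$. Group the rounds according to $\Lambda_t$, the maps $(\rho_t)_\lambda$ for $\lambda\in\Lambda_t$, and $a_t|\Lambda_t$. There are at most $|\mathcal F|\,(d^{d+1})^{O(\log N)}=N^{O(1)}$ groups. Consider one group, and renumber its rounds $1,2,\dots$.

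For $\lambda\in\Lambda_t$, the move $\rho_1$ is the identity on $\rho_tA_\lambda$. So Theorem 14 and (7) give
$$\rho_1\rho_t(a_t)\notin R,\qquad\rho_1\rho_j(a_t)\in\rho_1R\quad(j<t).\tag{8}$$
For all $j,t$ in the group, the coherent tuples $\rho_1\rho_j(a_t)$ agree on $\Lambda_1$. By (6) they have a common restriction $\eta$ to $Y(\rho_1)$.

Let $I$ be the set of pairs $(x,e)$ such that some $a_t$ in the group has value $e$ at $x$. Regard the table of $\rho_1\rho_j$ as a tuple
$$\gamma_j=\big((\rho_1\rho_j)_x(e)\big)_{(x,e)\in I}\in\prod_{(x,e)\in I}A_x^\eta .$$
If $\gamma_t$ were generated by $\gamma_1,\dots,\gamma_{t-1}$, projecting onto the pairs selected by $a_t$ would contradict (8). So the procedure of Lemma 15, given $\gamma_1,\gamma_2,\dots$ in order, finds each of them outside its current hypothesis. As $|I|\le d|X|$, the group has polynomial size.

Thus each phase has polynomially many counterexamples, and each is processed in polynomial time. □

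### 3.3. Juntas and pseudorandom functions reduce to the remaining classes

**Lemma 17.** *Under* (J), *if $S$ has no edge polymorphism, then $\exists$-Formula($S$) is not polynomially predictable without membership queries.*

**Proof:** By (F3), $\mathbf B_S$ has a blocker $(C,D)$. By (F1), each $D^K\setminus F^K$ has a definition. Encode a boolean assignment by the values of its $2n$ literals, writing a fixed element of $C$ for true and one of $F$ for false.

A function of $K$ variables is a conjunction of at most $2^K$ clauses of width $K$. On encoded examples it is therefore expressed by a formula of size $O_K(n\log n)$. A polynomial predictor would predict these functions in time $O_K(n^c)$ with $c$ independent of $K$. □

In the next lemma, a variable with values in a power of $A$ stands for a block of ordinary variables.

**Lemma 18.** *Suppose $S$ has no gluing system. For every $K$ there are subuniverses $\emptyset\ne T\subsetneq G$ of a power of $\mathbf B_S$ with the following property. For any sets $U_1,\dots,U_K$ of $G$-valued variables, the condition*
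$$\bigvee_{i=1}^K\ \bigwedge_{\xi\in U_i}\ \xi\in T\tag{9}$$
*is expressed in $\exists$-Formula($S$) with $O_K(1+\sum|U_i|)$ atoms, from a finite part of $S$ that depends only on $K$.*

**Proof:** Let $\mathbf Y$ and $\mathbf H$ be the free algebras on $x_1,\dots,x_k$ and on $t,f$ in the variety of $\mathbf B_S$. Both are subalgebras of finite powers of $\mathbf B_S$. Let $E_i\le\mathbf Y\times\mathbf H$ be generated by all the pairs $(x_j,t)$ and the pairs $(x_j,f)$ with $j\ne i$.

Call a tuple $(V_1,\dots,V_k)$ of subsets of $H$ *feasible* if some $w\in Y$ has $\{w\}\times V_i\subseteq E_i$ for all $i$. Feasibility passes to subsets, and it depends only on the subuniverses $\mathrm{Sg}(V_i)$.

The tuple $(H,\dots,H)$ is infeasible, since terms $q_i$ witnessing $(w,f)\in E_i$ would satisfy (1) and (2). If its $i$th entry is replaced by $\{t\}$, it becomes feasible with $w=x_i$.

Choose a minimal infeasible tuple $(G_1,\dots,G_k)$ of subuniverses containing $t$. Then $G_i\ne\{t\}$. Let $T_i$ be a maximal proper subuniverse of $G_i$ containing $t$. For $V_i\subseteq G_i$, the tuple $(T_i\cup V_i)_i$ is feasible exactly when $V_i\subseteq T_i$ for some $i$.

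The algebra $\mathbf H$ does not depend on $k$. So for large $k$, some $K$ indices have the same pair $(T,G)$. Assign the sets $U_i$ to these indices. Quantify $w$ existentially. For each chosen index impose $E_i(w,\xi)$ for all $\xi\in U_i$ and all constants $\xi\in T$. For each other index impose $E_i(w,\xi)$ for all constants $\xi\in G_i$. This expresses (9), and the relations used are definable by (F1). □

In particular $G^K\setminus(G\setminus T)^K$ is definable. No $K$-edge operation preserves it, since the edge identities produce a constant tuple over $G\setminus T$ from tuples that each have an entry in $T$. This proves the first assertion of Theorem 4(c).

Daniely & Vardi (2021) derived hardness of learning from local generators by encoding the addresses of seed bits in the examples. To allow membership queries, we combine that idea with the tree construction of Goldreich, Goldwasser, & Micali (1986), and let the formula check the addresses.

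**Lemma 19.** *Under* (G), *if $S$ has no gluing system, then $\exists$-Formula($S$) is not polynomially predictable with membership queries.*

**Proof:** Fix $c$, and divide the output of the generator into $n$ blocks of $n$ bits. Place a seed $z$ at the empty word, and let $z_{uj}$ be the $j$th output block on seed $z_u$. For $u\in[n]^c$, let $f_z(u)$ be the first bit of $z_u$. The generator is called polynomially many times. By the usual hybrid argument, the whole table of $f_z$ is pseudorandom.

Unfolding the dependencies of $f_z(u)$ gives a tree of size $O_c(1)$. Each node has an address in $[n]$, and each internal node has a predicate from a fixed finite set. The leaves read bits of $z$. The *transcript* of $u$ lists $u$, the addresses and the predicates. It does not depend on $z$. For large $n$ we regard it as an element of $[n]^K$, where $K\ge2$ depends on $c$ but not on $n$.

A *box* is a product of $K$ subsets of $[n]$. The root address is 1. Every other address, and every predicate, is a known function of one letter of $u$ and one earlier address. So the tuples that are not transcripts form a union of $O_c(n^3)$ boxes.

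Add one box for each choice of predicates and leaf bits that evaluates to 0. This box fixes the predicates and restricts each leaf address to the positions where $z$ has the chosen bit. The tuples outside all the boxes are exactly the transcripts of the words $u$ with $f_z(u)=1$.

Take $T,G$ from Lemma 18 and variables $\xi_{ij}$ for $i\in[K]$, $j\in[n]$. Call $\xi_{ij}$ *on* if it lies outside $T$. Form the conjunction of the following conditions:

1. every $\xi_{ij}$ lies in $G$;
2. no two variables in the same row $i$ are on;
3. for each box $U_1\times\dots\times U_K$, there is a row $i$ in which no $\xi_{ij}$ with $j\in U_i$ is on.

Conditions 2 and 3 are conjunctions of instances of (9). So the formula has size $O_c(n^5)$.

A membership query can be answered from the table of $f_z$ alone. If condition 1 or 2 fails, answer no. Otherwise, if some row has no variable on, answer yes. In the remaining case the query selects a tuple in $[n]^K$. Answer $f_z(u)$ if this is the transcript of $u$, and no if it is not a transcript.

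A polynomial predictor with error $1/4$ runs on these formulas in time $O_c(n^{c_0})$, where $c_0$ does not depend on $c$. Choose $c>c_0$. Given a table on $[n]^c$, simulate the predictor as above, using fixed encodings of the transcripts of uniformly random words as examples.

For the table of $f_z$, the prediction is correct with probability at least $3/4$. For a random table, the entry to be predicted has been seen with probability $o(1)$, so the prediction is correct with probability at most $1/2+o(1)$. This contradicts pseudorandomness. □

For each value of its parameter, either reduction uses finitely many relations of $S$. The lower bounds therefore hold for any way of naming the relations, and not only for tables.

Theorem 4 now follows from Lemma 15, Theorem 16 and Lemmas 17–19.

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning, 2*, 319–342.

Angluin, D., & Kharitonov, M. (1995). When won't membership queries help? *Journal of Computer and System Sciences, 50*, 336–355.

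Barto, L. (2018). Finitely related algebras in congruence modular varieties have few subpowers. *Journal of the European Mathematical Society, 20*, 1439–1471.

Barto, L., & Bulín, J. (2017). Deciding absorption in relational structures. *Algebra Universalis, 78*. arXiv:1601.06450.

Barto, L., Kozik, M., & Willard, R. (2012). Near unanimity constraints have bounded pathwidth duality. *Proc. LICS 2012*.

Berman, J., Idziak, P., Marković, P., McKenzie, R., Valeriote, M., & Willard, R. (2010). Varieties with few subalgebras of powers. *Transactions of the AMS, 362*, 1445–1473.

Bulatov, A. (2017). A dichotomy theorem for nonuniform CSPs. *Proc. FOCS 2017*.

Bulatov, A., Chen, H., & Dalmau, V. (2007). Learning intersection-closed classes with signatures. *Theoretical Computer Science, 382*, 209–220.

Chen, H., & Valeriote, M. (2019). Learnability of solutions to conjunctive queries. *Journal of Machine Learning Research, 20*(67), 1–28.

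Dalmau, V. (1999). A dichotomy theorem for learning quantified boolean formulas. *Machine Learning, 35*, 207–224.

Dalmau, V., & Jeavons, P. (2003). Learnability of quantified formulas. *Theoretical Computer Science, 306*, 485–511.

Daniely, A., & Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *Proc. COLT 2021*.

Freese, R., & McKenzie, R. (1987). *Commutator Theory for Congruence Modular Varieties*. Cambridge University Press.

Geiger, D. (1968). Closed systems of functions and predicates. *Pacific Journal of Mathematics, 27*, 95–100.

Goldreich, O., Goldwasser, S., & Micali, S. (1986). How to construct random functions. *J. ACM, 33*, 792–807.

Gumm, H. P. (1983). *Geometrical Methods in Congruence Modular Algebras*. Memoirs of the AMS, 286.

Idziak, P., Marković, P., McKenzie, R., Valeriote, M., & Willard, R. (2010). Tractability and learnability arising from algebras with few subpowers. *SIAM Journal on Computing, 39*, 3023–3037.

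Jain, A., Lin, H., & Sahai, A. (2021). Indistinguishability obfuscation from well-founded assumptions. *Proc. STOC 2021*.

Kazda, A., Kozik, M., McKenzie, R., & Moore, M. (2018). Absorption and directed Jónsson terms. In *Don Pigozzi on Abstract Algebraic Logic, Universal Algebra, and Computer Science*. Springer. arXiv:1502.01072.

Kazda, A., & Zhuk, D. (2021). Existence of cube terms in finite algebras. *Algebra Universalis, 82*. arXiv:1901.04975.

Kozik, M. (2016). Weak consistency notions for all the CSPs of bounded width. *Proc. LICS 2016*.

Marković, P., Maróti, M., & McKenzie, R. (2012). Finitely related clones and algebras with cube terms. *Order, 29*, 345–359.

Maróti, M., & McKenzie, R. (2008). Existence theorems for weakly symmetric operations. *Algebra Universalis, 59*, 463–489.

Mossel, E., O'Donnell, R., & Servedio, R. (2004). Learning functions of $k$ relevant variables. *Journal of Computer and System Sciences, 69*, 421–434.

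Post, E. (1941). *The Two-Valued Iterative Systems of Mathematical Logic*. Princeton University Press.

Zhuk, D. (2014). The existence of a near-unanimity function is decidable. *Algebra Universalis, 71*, 31–54.

Zhuk, D. (2018). A modification of the CSP algorithm for infinite languages. arXiv:1803.07465.
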